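\documentclass{llncs}
\usepackage{amssymb, amsmath, amsfonts}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\pagestyle{headings}
\mainmatter
\title{Instance-Optimal Pure Privacy for Word-by-Word Author Obfuscation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Instance-Optimal Privacy for Author Obfuscation}
\institute{}
\maketitle

\begin{abstract}
A document can be obfuscated by passing each of its $n$ words through an $\epsilon d$-private mechanism $K$ and releasing the resulting bag. Fernandes, Dras and McIver bounded the pure privacy loss of this procedure by $n\epsilon d_W$, where $d_W$ is the Word Mover's Distance. Later improvements give up pure privacy. We determine the pure loss itself, for every $K$ and every pair of documents of length $n$, up to an error that does not grow with $n$. The loss lies between $n\lambda_K$ and $n\lambda_K+\tau e^{2\tau}\epsilon d_W$, where $\lambda_K\le\epsilon d_W$ is defined by tests on a single output word and $\tau$ is $\epsilon$ times the diameter of the words. The error coefficient is optimal to first order for small $\tau$, and up to a factor $O(\tau)$ for large $\tau$. A second bound needs no assumption on the diameter. For the Laplace mechanism in $\mathbb{R}^k$, two documents drawn from the same bounded topic have pure loss $O(\sqrt n)$ in every dimension, whereas the Word Mover's guarantee can be of order $n^{1-1/k}$.
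\keywords{generalised differential privacy, author obfuscation, word mover's distance, permanents}
\end{abstract}

\section{Introduction}

An author's choice among words of similar meaning can be enough to identify them. One defence is to replace every word by a random nearby word and to discard the word order. The value of this defence depends on how well an adversary can tell two candidate documents apart from what is released.

Generalised differential privacy~\cite{CABP} makes the question precise. A mechanism $K$ on a space with metric $d$ is $\epsilon d$-private if
\[
K(w)(Z)\le e^{\epsilon d(w,w')}K(w')(Z)
\]
for all inputs $w,w'$ and all events $Z$. Let $K^*$ apply $K$ independently to each word of a document and release the bag of outputs. Write $L_K(x,x')$ for the largest log-ratio of the probabilities of an event under $K^*(x)$ and $K^*(x')$. The main theorem of Fernandes, Dras and McIver~\cite{FDM18,FDM19} says that documents of length $n$ satisfy
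\begin{equation}\label{old}
L_K(x,x')\le n\epsilon\, d_W(x,x'),
\end{equation}
where $d_W$ is the Word Mover's Distance.\footnote{The factor $n$ is absent from the statement in~\cite{FDM18}, whose proof gives each word mass $1$ instead of $1/n$. It appears in~\cite[Theorem~1]{FDM19}. We always use mass $1/n$.}

To our knowledge, (\ref{old}) is still the best general guarantee of pure privacy for $K^*$. Imola, Roy Chowdhury and Chaudhuri~\cite{IRC} use amplification by shuffling to replace the factor $n$ by $O(\sqrt{ne^{\tau}\log(n/\delta)})$, where $\tau/\epsilon$ is the diameter of the vocabulary. Their guarantee allows an additive error $\delta e^\tau$ in the probabilities, so it does not bound $L_K$.

In this paper we identify a distance $\lambda_K\le\epsilon d_W$ and prove that
\begin{equation}\label{new}
n\lambda_K(x,x')\;\le\;L_K(x,x')\;\le\;n\lambda_K(x,x')+\tau e^{2\tau}\,\epsilon\, d_W(x,x').
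\end{equation}
The mechanism and the privacy notion are those of (\ref{old}). The Word Mover's Distance is no longer multiplied by $n$, and the term that is multiplied by $n$ is necessary for every mechanism and every pair of documents. Theorem~\ref{main} gives (\ref{new}) together with a version for unbounded vocabularies. Theorem~\ref{sharp} shows that the error coefficient is close to optimal. In Section~\ref{sec:mech} we show that the gain over (\ref{old}) is polynomial in $n$ for the Laplace mechanism used in~\cite{FDM18}.

\section{Problem Description}

\subsection{Model}

We keep the model of~\cite{FDM18}. A document is a bag of words of public length $n$, and the adversary knows $K$ and sees one sample of $K^*(x)$. Whatever that sample is, the adversary's odds in favour of $x$ against $x'$ grow by a factor of at most $e^{L_K(x,x')}$, and no smaller factor is valid. We want to find this factor. The case of most interest is that of two documents which treat one topic in different words.

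\subsection{Limits of the Word Mover's Guarantee}

The proof of (\ref{old}) pairs the words of $x$ with those of $x'$ and adds the losses of the pairs. It remains valid if the adversary is told which pair produced each output. The real adversary is not told this, and so the evidence from different pairs can cancel. In a high-dimensional embedding, even two samples from one topic admit no pairing of close words, and (\ref{old}) is then nearly linear in $n$.

Any improvement must depend on $K$. Given $x$ and $x'$, Kantorovich duality~\cite{Villani} supplies a $1$-Lipschitz function $f\le0$ whose averages over $x$ and $x'$ differ by $d_W(x,x')$. The mechanism that outputs $1$ with probability $\frac12e^{\epsilon f(w)}$, and $0$ otherwise, is $\epsilon d$-private. The event that all $n$ outputs equal $1$ gives equality in (\ref{old}). We therefore look for a bound that is tight for each $K$ separately.

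\section{Preliminaries}

Let $(\mathcal W,d)$ be a metric space of words, let $\mathcal Z$ be a measurable space, and let $K:\mathcal W\to\mathbb P(\mathcal Z)$ be $\epsilon d$-private. We identify a document $x=\{x_1,\dots,x_n\}$ with the distribution that puts mass $1/n$ on each $x_i$. Events about the output bag are measurable subsets of $\mathcal Z^n$ that are invariant under permutations of the coordinates. Logarithms are natural and $[n]=\{1,\dots,n\}$.

The Word Mover's Distance $d_W(\mu,\nu)$~\cite{Kusner} is the least value of $\E\,d(w,w')$ over couplings of $\mu$ and $\nu$. By the Birkhoff--von Neumann theorem, two documents of length $n$ can be ordered so that
\begin{equation}\label{bvn}
\sum_{i}d(x_i,x_i')=n\,d_W(x,x');
\end{equation}
see~\cite{FDM18}.

\begin{definition}[Privacy Loss]
$L_K(x,x')$ is the least $c$ such that $K^*(x)(Z)\le e^cK^*(x')(Z)$ for all events $Z$.
\end{definition}

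\begin{definition}[Score Distance]
A \emph{score} is a bounded measurable function $g:\mathcal Z\to[0,\infty)$ such that $Kg(w)=\int g\,\mathrm dK(w)$ is positive for one word $w$, and hence for all words. Put $\phi_g=\log Kg$. For distributions $\mu,\nu$ on $\mathcal W$ with finite first moments, define
\[
\lambda_K(\mu,\nu)=\sup_g\Big(\int\phi_g\,\mathrm d\mu-\int\phi_g\,\mathrm d\nu\Big).
\]
\end{definition}

Privacy of $K$ makes every $\phi_g$ an $\epsilon$-Lipschitz function. Thus $0\le\lambda_K\le\epsilon d_W$. Both $L_K$ and $\lambda_K$ obey the triangle inequality, but neither need be symmetric. We write $\bar\lambda_K(\mu,\nu)=\max\{\lambda_K(\mu,\nu),\lambda_K(\nu,\mu)\}$, which is a pseudometric.

The permanent of the matrix with rows $a_1,\dots,a_n\in\mathbb R^n$ is
\[
\per(a_1,\dots,a_n)=\sum_{\sigma\in S_n}\prod_i a_i(\sigma(i)).
\]
For a vector $h$ let $\osc h=\max_jh(j)-\min_jh(j)$. For positive vectors $u,v$ let $H(u,v)=\osc\log(u/v)$, with operations taken coordinatewise. This is Hilbert's projective distance.

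\section{Privacy Using the Score Distance}\label{sec:main}

The probability of an output bag is proportional to a permanent, so $L_K$ is governed by ratios of permanents. Han and Niles-Weed~\cite{HNW} use this representation to bound $\chi^2$ and total variation distances for shuffled samples. Those distances average over the output, while we must control every output.

Known approximations of the permanent already point to the main term of (\ref{new}). Matrix scaling, with the van der Waerden and Br\`egman inequalities (see~\cite[Chapter~3]{Barvinok}), can be used to obtain it with error $O_\tau(\log n)$. McCullagh's asymptotic formula~\cite{McCullagh} indicates an error $O_\tau(1)$. Errors of this form do not vanish as $x'$ approaches $x$, which is where generalised differential privacy makes its strongest promise. We avoid approximating either permanent and estimate the interaction between two rows instead.

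\subsection{Interaction Between Two Rows of a Permanent}

Let $n\ge2$ and fix positive vectors $b_1,\dots,b_{n-2}\in\mathbb R^n$. Define a symmetric bilinear form and, for positive arguments, its cross-ratio:
\[
Q(u,v)=\per(u,v,b_1,\dots,b_{n-2}),\qquad
\Gamma(u,u';v,v')=\log\frac{Q(u,v)\,Q(u',v')}{Q(u',v)\,Q(u,v')}.
\]
The cross-ratio measures how much the effect of changing one row depends on another row. Our first lemma shows that it is $O(1/n)$ when all rows are comparable.

\begin{lemma}\label{global}
Let $h_0\ge0$. If each of the positive vectors $u,u',v,v'$ is within $H$-distance $h_0$ of every $b_l$, then
\[
|\Gamma(u,u';v,v')|\le\frac{e^{h_0}}{4(n-1)}\,H(u,u')\,H(v,v').
\]
\end{lemma}

The second lemma only needs many rows that resemble $u$ and $u'$. The remaining rows, including $v$ and $v'$, are arbitrary.

\begin{lemma}\label{local}
For all positive vectors $u,u',v,v'$,
\[
|\Gamma(u,u';v,v')|\le\frac{2H(u,u')}{2+s},\qquad\text{where }
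s=\sum_{l=1}^{n-2}e^{-2\max\{H(u,b_l),\,H(u',b_l)\}}.
\]
\end{lemma}

Both proofs, given in Appendix~\ref{appA}, split each row into a multiple of $u$ and a remainder. This is the clone decomposition of Feldman, McMillan and Talwar~\cite{FMT}, related to the privacy blanket of~\cite{BBGN}. Here it is applied after conditioning on the output. Lemma~\ref{global} combines it with Alexandrov's inequality. Lemma~\ref{local} combines it with switching along alternating paths, a method familiar from~\cite{HL,JSV}.

\subsection{Extension to Documents}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $K$ be $\epsilon d$-private and let $x,x'$ be documents of length $n$. Then $L_K(x,x')\ge n\lambda_K(x,x')$, and the following upper bounds hold.
\begin{enumerate}
\item[(i)] If any two words occurring in $x$ or $x'$ are at distance at most $\tau/\epsilon$, then
\[
L_K(x,x')\le n\lambda_K(x,x')+\tau e^{2\tau}\,\epsilon\,d_W(x,x').
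\]
\item[(ii)] Order the two documents in any way. Let $D_{il}$ be the largest distance from a word in $\{x_i,x_i'\}$ to a word in $\{x_l,x_l'\}$, and put $m_i=1+\sum_{l\ne i}e^{-4\epsilon D_{il}}$. Then
\[
L_K(x,x')\le n\lambda_K(x,x')+4\epsilon\sum_{i=1}^n\frac{d(x_i,x_i')}{m_i}.
\]
\end{enumerate}
\end{theorem}

Taking $\tau=\epsilon\diam\mathcal W$, part (i) says that $K^*$ satisfies generalised differential privacy for the metric $n\bar\lambda_K+\tau e^{2\tau}\epsilon d_W$. The lower bound says that every metric for which $K^*$ is private is at least $n\bar\lambda_K$.

In part (ii), $m_i$ counts the pairs near the $i$th pair. Suppose that the pairs fall into $J$ groups, and that the words of each group have diameter at most $1/\epsilon$. Then the error is at most $4e^4J$, however large the groups are and however far apart they lie.

\subsubsection{Proof Sketch}
The lower bound comes from multiplying the scores of the $n$ outputs. For the upper bounds, fix an output bag and interpolate between the documents. This bounds the log-ratio of the two probabilities by a sum of $n$ single-word effects, all measured at one hybrid document. The effect of word $i$ is $\phi_{g_i}(x_i)-\phi_{g_i}(x_i')$, where $g_i$ is formed from the minors of row $i$. If the $g_i$ were equal, the sum would be at most $n\lambda_K(x,x')$. The cost of replacing $g_i$ by one fixed $g_r$ is exactly a cross-ratio, which the two lemmas bound. Appendix~\ref{appA} contains the full proof.

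\subsubsection{Example}
For $|s|<1$ let $w_s$ be a word with output distribution $(\frac{1+s}2,\frac{1-s}2)$ on two symbols. Take $\epsilon=1$ and the smallest metric for which $K$ is private,
\begin{equation}\label{induced}
d(w,w')=\max_z\big|\log K(w)(z)-\log K(w')(z)\big|.
\end{equation}
Let $s>0$ be small. Let $x$ contain $n/2$ copies each of $w_s$ and $w_{-s}$, and let $x'$ contain $n$ copies of $w_0$. The bound (\ref{old}) is $-n\log(1-s)\approx ns$ in both directions. Scores give exactly the functions $Kg(w_s)=\alpha+s\beta$ with $\alpha>0$ and $|\beta|\le\alpha$. Hence $\lambda_K(x,x')=0$ and $\lambda_K(x',x)=-\frac12\log(1-s^2)$. By Theorem~\ref{main}, uniformly in $n$,
\[
L_K(x,x')=O(s^2),\qquad L_K(x',x)=-\tfrac n2\log(1-s^2)+O(s^2).
\]

\subsection{Sharpness of the Error Term}

Adding the same words to both documents changes neither $n\lambda_K$ nor $nd_W$, by the definition of $\lambda_K$ and Kantorovich duality. On a bounded vocabulary, Theorem~\ref{main} therefore shows that $t$ shared words bring the loss to within $O(1/t)$ of the lower bound. For finite $\mathcal Z$ and one repeated word, the convergence also follows from P\'olya's theorem on positive forms~\cite{Polya}. For a fixed length, the error term cannot be removed.

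\begin{theorem}\label{sharp}
Let $C(\tau)$ be the least number that can replace $\tau e^{2\tau}$ in Theorem~\ref{main}(i) for all metric spaces, mechanisms, lengths and documents. Then $C(\tau)/\tau\to1$ as $\tau\to0$, and
\[
e^{2\tau}/40\le C(\tau)\le\tau e^{2\tau}\qquad\text{for }\tau\ge\log3.
\]
\end{theorem}

We do not know whether the factor $\tau$ is needed for large $\tau$.

\section{Privacy Mechanisms}\label{sec:mech}

We do not give an efficient algorithm for evaluating $\lambda_K$ in general. However, it is a supremum of sums over words, so it can be estimated by standard empirical process methods. In this section $\mathcal W\subseteq\mathbb R^k$ has the Euclidean metric. A \emph{topic} is a distribution on $\mathcal W$. We draw $x_1,\dots,x_n$ from a topic $\mu$ and $x_1',\dots,x_n'$ from a topic $\nu$, all independently. Expectations refer only to this choice of documents. For each pair, $L_K(x,x')$ remains a bound over all outputs.

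\subsection{General Mechanisms}

The loss per word has an exact limit, even for unbounded topics.

\begin{theorem}\label{rate}
Let $K$ be $\epsilon d$-private.
\begin{enumerate}
\item[(i)] If $\mu$ and $\nu$ have finite first moments, then $L_K(x,x')/n\to\lambda_K(\mu,\nu)$ in $L^1$ as $n\to\infty$.
\item[(ii)] If $\epsilon\diam\mathcal W\le\tau$ and $K$ has $N$ possible outputs, then
\[
0\le\E L_K(x,x')-n\lambda_K(\mu,\nu)\le\sqrt{\tau(e^\tau-1)\,n\log N}+\tau^2e^{2\tau}.
\]
\end{enumerate}
\end{theorem}

Part (ii) covers every private mechanism that outputs a word from a vocabulary of size $N$.

\subsection{The Laplace Mechanism}

The Laplace mechanism on $\mathbb R^k$ outputs $z$ with density proportional to $e^{-\epsilon\|w-z\|}$. The algorithm of~\cite{FDM18} follows it by a projection to the nearest word. For these mechanisms the bound depends on neither $N$ nor $k$.

\begin{theorem}\label{laplace}
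Let $\mathcal W$ lie in a ball of radius $R$ in $\mathbb R^k$, and put $\tau=2\epsilon R$. If $K$ is the Laplace mechanism, or any post-processing of it, then
\[
0\le\E L_K(x,x')-n\lambda_K(\mu,\nu)\le2\pi\tau e^{\tau}\sqrt n+\tau^2e^{2\tau}.
\]
Moreover $\Pr[L_K(x,x')>\E L_K(x,x')+t\tau\sqrt n]\le e^{-t^2}$ for all $t>0$.
\end{theorem}

For a common topic we have $\lambda_K(\mu,\mu)=0$, and we can compare directly with (\ref{old}).

\begin{corollary}\label{gap}
Let $K$ be the Laplace mechanism, let $\mu=\nu$ be uniform on a ball of radius $R$ in $\mathbb R^k$, and put $\tau=2\epsilon R$. For all $n$ and $k$,
\[
\tfrac17\tau\sqrt n\le\E L_K(x,x')\le2\pi\tau e^\tau\sqrt n+\tau^2e^{2\tau},
\qquad
\E\big[n\epsilon\,d_W(x,x')\big]\ge\tfrac14\tau\,n^{1-1/k}.
\]
\end{corollary}

For fixed $\tau$, the bound (\ref{old}) thus overstates the loss by a power of $n$ in every dimension $k\ge3$. When $k\ge\log_2n$, as is usual for word embeddings, it is of order $n$ while the true loss is of order $\sqrt n$.

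\appendix

\section{Proofs Omitted from Section~\ref{sec:main}}\label{appA}

\subsection{Marked Matchings}

Let $(b_l)_{l\in I}$ be positive rows and take a set of $|I|$ columns. A \emph{random matching} is a bijection $\sigma$ from $I$ to these columns, chosen with probability proportional to its weight $\prod_lb_l(\sigma(l))$.

Given a positive vector $u$, put $c_l=\min_jb_l(j)/u(j)$. After choosing $\sigma$, \emph{mark} each row $l$ independently with probability $c_lu(\sigma(l))/b_l(\sigma(l))$. If $M$ is the set of marked rows, the probability of $(\sigma,M)$ is proportional to
\[
\prod_{l\in M}c_lu(\sigma(l))\prod_{l\notin M}(b_l-c_lu)(\sigma(l)).
\]
Two properties are immediate.
\begin{enumerate}
\item[(M1)] Given $\sigma$, the marks are independent, and row $l$ is marked with probability at least $e^{-H(u,b_l)}$. In particular a row equal to $u$ is always marked.
\item[(M2)] If $\zeta$ permutes $M$ and fixes the other rows, then $(\sigma\zeta,M)$ and $(\sigma,M)$ have the same probability.
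\end{enumerate}
If $X$ is a sum of independent indicators with means at least $p_l\in[0,1]$, then
\begin{equation}\label{inverse}
\E\frac1{1+X}=\int_0^1\E(1-t)^X\,\mathrm dt\le\int_0^1\prod_l(1-p_lt)\,\mathrm dt.
\end{equation}

For positive $u,u'$ we use the path $u_t=ue^{th}$, where $h=\log(u'/u)$ and $0\le t\le1$. We have $\osc h=H(u,u')$, and convexity of $\osc$ gives
\begin{equation}\label{convex}
H(u_t,b_l)\le\max\{H(u,b_l),H(u',b_l)\}.
\end{equation}

\subsection{Proof of Lemma~\ref{global}}

We use Alexandrov's inequality for permanents (see~\cite{vanLint}). For positive $b_1,\dots,b_{n-2}$, positive $u$ and any real vector $v$, it states that
\[
Q(u,v)^2\ge Q(u,u)\,Q(v,v).
\]

\paragraph{Step 1: the cross-ratio is an inner product.}
Let $\mathbf 1$ be the all-ones vector and put $\ell(v)=Q(\mathbf 1,v)/\sqrt{Q(\mathbf 1,\mathbf 1)}$. By Alexandrov's inequality the form $\ell(u)\ell(v)-Q(u,v)$ is positive semidefinite. It therefore equals $\langle Au,Av\rangle$ for some matrix $A$. For positive $u$ let $y(u)=Au/\ell(u)$. Then
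\[
Q(u,v)=\ell(u)\ell(v)\big(1-\langle y(u),y(v)\rangle\big),
\]
and $\|y(u)\|<1$ because $Q(u,u)>0$. Define the Hilbert space vector
\[
\Phi(u)=\bigoplus_{j\ge1}j^{-1/2}\,y(u)^{\otimes j}.
\]
This is a classical embedding of hyperbolic space; compare~\cite{FH}. The power series of the logarithm gives
\begin{equation}\label{embed}
\log Q(u,v)=\log\ell(u)+\log\ell(v)-\langle\Phi(u),\Phi(v)\rangle.
\end{equation}
Hence $\Gamma(u,u';v,v')=-\langle\Phi(u)-\Phi(u'),\Phi(v)-\Phi(v')\rangle$. By Cauchy--Schwarz it suffices to prove
\begin{equation}\label{length}
\|\Phi(u)-\Phi(u')\|^2\le\frac{e^{h_0}}{4(n-1)}H(u,u')^2,
\end{equation}
since the same argument applies to $v,v'$.

\paragraph{Step 2: the speed of $\Phi(u_t)$.}
The norms $\|y(u_t)\|$ are bounded away from $1$ on $[0,1]$. The series for $\Phi(u_t)$ and its termwise derivative thus converge uniformly, so the curve is continuously differentiable. By (\ref{embed}),
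\[
\Big\|\frac{\mathrm d}{\mathrm dt}\Phi(u_t)\Big\|^2
=-\partial_s\partial_t\log Q(u_s,u_t)\big|_{s=t}
=-\mathrm{Cov}\big(h(J_1),h(J_2)\big).
\]
Here $J_1,J_2$ are the columns of the first two rows in a random matching of the rows $u_t,u_t,b_1,\dots,b_{n-2}$.

Mark this matching with respect to $u_t$. Condition on $M$ and on the columns of the unmarked rows, and let $T$ be the set of remaining columns. By (M2), $(J_1,J_2)$ is a uniform ordered pair of distinct elements of $T$. The conditional covariance is therefore $-V/(|M|-1)$, where $V\le(\osc h)^2/4$ is the variance of $h$ under the uniform distribution on $T$. The two conditional means are equal, so their covariance is non-negative. The law of total covariance gives
\[
-\mathrm{Cov}\big(h(J_1),h(J_2)\big)\le\frac{H(u,u')^2}4\;\E\frac1{|M|-1}.
\]
The first two rows are always marked. By (M1), (\ref{inverse}) and (\ref{convex}),
\[
\E\frac1{|M|-1}\le\int_0^1(1-e^{-h_0}a)^{n-2}\,\mathrm da\le\frac{e^{h_0}}{n-1}.
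\]
Integrating the speed over $[0,1]$ proves (\ref{length}). \qed

\subsection{Proof of Lemma~\ref{local}}

We first prove an approximate negative correlation inequality.

\begin{lemma}\label{corr}
Let $u$ be positive and let $0\le s\le\sum_le^{-2H(u,b_l)}$. For all non-negative vectors $v,v'$,
\[
Q(v,v')\,Q(u,u)\le\Big(1+\frac2{2+s}\Big)Q(u,v)\,Q(u,v').
\]
\end{lemma}

\begin{proof}
By bilinearity we may take $v$ and $v'$ to be coordinate vectors $e_p$ and $e_q$. Since $Q(e_p,e_p)=0$, we may assume $p\ne q$.

Put $b_0=u$ and $I=\{0,1,\dots,n-2\}$. Choose independent random matchings $\sigma:I\to[n]\setminus\{p\}$ and $\sigma':I\to[n]\setminus\{q\}$. The total weight of such pairs is $Q(u,e_p)Q(u,e_q)$. Add a symbol $*$ to $I$, set $\sigma(*)=p$ and $\sigma'(*)=q$, and let $\pi=(\sigma')^{-1}\sigma$. The cycle of $*$ in $\pi$ lists the rows on the alternating path from column $p$ to column $q$ in the union of the two matchings. Let $U$ be the event that row $0$ is on this cycle.

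\paragraph{Step 1: switching.}
We claim that
\begin{equation}\label{switch}
Q(e_p,e_q)\,Q(u,u)=2\Pr[U]\;Q(u,e_p)\,Q(u,e_q).
\end{equation}
Let $\bar0$ be a second row equal to $u$. The left side is the total weight of pairs of bijections
\[
\alpha:[n-2]\to[n]\setminus\{p,q\},\qquad\beta:\{0,\bar0\}\cup[n-2]\to[n].
\]
In the union of $\alpha$ and $\beta$, the vertices $p,q,0,\bar0$ have only a $\beta$-edge. Every other vertex has one edge of each kind. A path that starts at $p$ or $q$ enters rows by $\beta$-edges and columns by $\alpha$-edges, so it ends at $0$ or $\bar0$. By the symmetry between these two rows, half of the weight comes from pairs in which $p$ is joined to $0$ and $q$ to $\bar0$.

In such a pair, exchange the $\alpha$- and $\beta$-edges along the path from $q$ to $\bar0$, and then identify $\bar0$ with $0$. This turns $(\alpha,\beta)$ into a pair $(\sigma,\sigma')$ of the same weight, whose path from $p$ to $q$ passes through $0$. The operation is inverted by cutting that path at $0$ and exchanging the edges on the part that ends at $q$. This proves (\ref{switch}).

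\paragraph{Step 2: rearranging one matching.}
Mark $\sigma$ and $\sigma'$ independently with respect to $u$, obtaining sets $M,M'\subseteq I$ that both contain $0$. Let $f$ be the first element of $M$ in the sequence $\pi(*),\pi^2(*),\dots$, if there is one.

Condition on $\sigma'$, on $M$, and on the values of $\sigma$ outside $M$. This determines $\pi$ outside $M$, and so it determines whether $f$ exists and what it is. By (M2), we now have $\pi=\pi_0\zeta$ with $\pi_0$ fixed and $\zeta$ a uniform permutation of $M$. The first-return map of $\pi$ to $M$ is that of $\pi_0$ composed with $\zeta$. It is therefore a uniform permutation of $M$.

If $f$ does not exist, then $U$ fails. If $f$ exists and $f\ne0$, then $U$ holds exactly when $f$ and $0$ share a cycle of this uniform permutation, which has probability $1/2$. Consequently
\begin{equation}\label{half}
2\Pr[U]\le1+\Pr[f=0].
\end{equation}

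\paragraph{Step 3: rearranging both matchings.}
Now condition only on $M$ and $M'$. For a permutation $\zeta$ of $M\cap M'$, the map $(\sigma,\sigma')\mapsto(\sigma\zeta,\sigma'\zeta)$ preserves probability, by (M2). It replaces $\pi$ by $\zeta^{-1}\pi\zeta$ and $f$ by $\zeta^{-1}(f)$. The disjoint events $\{f=l\}$, for $l\in M\cap M'$, are thus equally likely. Given the matchings, the rows lie in $M\cap M'$ independently, with probabilities at least $e^{-2H(u,b_l)}$. So (\ref{inverse}) gives
\[
\Pr[f=0]\le\E\frac1{|M\cap M'|}\le\int_0^1e^{-st}\,\mathrm dt\le\frac2{2+s}.
\]
The last inequality is a rearrangement of $\tanh(s/2)\le s/2$. With (\ref{switch}) and (\ref{half}), this proves the lemma. \qed
\end{proof}

To deduce Lemma~\ref{local}, put $\theta=2/(2+s)$ and fix $t\in[0,1]$. For a positive vector $v$ define a probability vector by
\[
P^v(j)=u_t(j)\,Q(e_j,v)/Q(u_t,v).
\]
By (\ref{convex}), Lemma~\ref{corr} applies to $u_t$ with this value of $s$. It gives $P^v\le(1+\theta)P^{u_t}$ in every coordinate. Thus $(1+\theta)P^{u_t}-P^v$ is non-negative and has total mass $\theta$, and likewise for $v'$. It follows that $P^v-P^{v'}$ is a difference of two non-negative vectors of mass $\theta$. Therefore
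\[
\Big|\frac{\mathrm d}{\mathrm dt}\log\frac{Q(u_t,v)}{Q(u_t,v')}\Big|
=\big|\langle h,P^v-P^{v'}\rangle\big|\le\theta\osc h=\theta H(u,u').
\]
Integration over $t$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{main}}

\paragraph{Step 1: the lower bound.}
For a score $g$, the product $\prod_jg(z_j)$ is a non-negative function of the output bag. Its expectation under $K^*(x)$ is $\prod_iKg(x_i)$. Hence
\[
\prod_iKg(x_i)\le e^{L_K(x,x')}\prod_iKg(x_i').
\]
Taking logarithms and the supremum over $g$ gives $L_K\ge n\lambda_K$. For $n=1$, indicator scores give equality. We assume $n\ge2$ from now on.

\paragraph{Step 2: reduction to permanents.}
Let $\omega=K(x_1)$. For each of the finitely many words $w$ in the two documents, $K(w)$ has a density $k_w$ with respect to $\omega$, and $\log k_w$ is essentially bounded. For a symmetric event $Z$,
\[
K^*(x)(Z)=\frac1{n!}\int_Z\per\big(k_{x_i}(z_j)\big)_{i,j}\,\mathrm d\omega^{\otimes n}(z),
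\]
and likewise for $x'$. Given $\eta>0$, partition $\mathcal Z$, up to a null set, into finitely many cells of positive measure on which each $\log k_w$ varies by at most $\eta$. On a cell $B$, the density $k_w$ is within a factor $e^{\eta}$ of $K(w)(B)/\omega(B)$. The factors $\omega(B)$ cancel in a ratio of permanents, so
\[
L_K(x,x')\le2n\eta+\max_{B_1,\dots,B_n}\log\frac{\per(a_1,\dots,a_n)}{\per(a_1',\dots,a_n')}.
\]
Here the $B_j$ are cells, not necessarily distinct, and
\[
a_i(j)=K(x_i)(B_j),\qquad a_i'(j)=K(x_i')(B_j).
\]
Since $\eta$ is arbitrary, it suffices to prove the two upper bounds for each such log-ratio. Fix $B_1,\dots,B_n$. All rows are positive, and by privacy the rows of two words $w,w'$ are at $H$-distance at most $2\epsilon d(w,w')$.

\paragraph{Step 3: one hybrid document.}
For $S\subseteq[n]$, let $F(S)$ be the logarithm of the permanent whose $i$th row is $a_i$ if $i\in S$ and $a_i'$ otherwise. Put $\Delta_i(S)=F(S\cup\{i\})-F(S\setminus\{i\})$. Let $S_t$ contain each index independently with probability $t$. Differentiating the multilinear extension of $F$ along the diagonal, as in~\cite{Owen}, gives
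\[
F([n])-F(\emptyset)=\int_0^1\E\sum_i\Delta_i(S_t)\,\mathrm dt.
\]
So some $S$ satisfies $F([n])-F(\emptyset)\le\sum_i\Delta_i(S)$. Fix this $S$, and let $b_1,\dots,b_n$ be the rows of its matrix.

\paragraph{Step 4: one score.}
Choose an index $r$ that maximises $d(x_r,x_r')$. Let $\gamma_j>0$ be the permanent of the hybrid matrix with row $r$ and column $j$ deleted, and let $g=\sum_j\gamma_j\mathbf 1_{B_j}$. By expansion along row $r$, the number $Kg(w)$ is the permanent obtained by replacing $b_r$ with $(K(w)(B_j))_j$. In particular $\Delta_r(S)=\phi_g(x_r)-\phi_g(x_r')$.

For $i\ne r$, let $Q_i$ and $\Gamma_i$ be the form and the cross-ratio defined by the $n-2$ rows $b_l$ with $l\ne i,r$. Then
\[
\Delta_i(S)=\log\frac{Q_i(a_i,b_r)}{Q_i(a_i',b_r)},\qquad
\phi_g(x_i)-\phi_g(x_i')=\log\frac{Q_i(a_i,b_i)}{Q_i(a_i',b_i)}.
\]
The difference of these two numbers is $\Gamma_i(a_i,a_i';b_r,b_i)$. Summing over $i$ gives
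\begin{equation}\label{key}
F([n])-F(\emptyset)\le n\lambda_K(x,x')+\sum_{i\ne r}\Gamma_i(a_i,a_i';b_r,b_i).
\end{equation}

\paragraph{Step 5: the error terms.}
For (i), order the documents at the outset so that (\ref{bvn}) holds. Any two rows are within $H$-distance $2\tau$. By Lemma~\ref{global}, the $i$th term of the sum in (\ref{key}) is at most
\[
\frac{e^{2\tau}}{4(n-1)}\cdot2\epsilon d(x_i,x_i')\cdot2\tau=\frac{\tau e^{2\tau}}{n-1}\,\epsilon d(x_i,x_i').
\]
By the choice of $r$ we have $\sum_{i\ne r}d(x_i,x_i')\le(n-1)d_W(x,x')$. This proves (i).

For (ii), apply Lemma~\ref{local} to $\Gamma_i$. Its parameter satisfies
\[
s\ge\sum_{l\ne i,r}e^{-4\epsilon D_{il}}\ge m_i-2.
\]
The $i$th term in (\ref{key}) is therefore at most $4\epsilon d(x_i,x_i')/m_i$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{sharp}}

The upper bounds follow from Theorem~\ref{main}. For the lower bounds we take $\epsilon=1$ and the metric (\ref{induced}).

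\paragraph{Small $\tau$.}
Use the words $w_s$ of the example in Section~\ref{sec:main}. Put $s=\tanh(\tau/2)$, take $0<t<s$, and let $x=\{w_s,w_{-s}\}$ and $x'=\{w_t,w_{-t}\}$. These words have diameter $\tau$. Since $Kg(w_s)Kg(w_{-s})=\alpha^2-s^2\beta^2$ is non-increasing in $s$, we have $\lambda_K(x,x')=0$. The event that the two outputs differ gives
\[
L_K(x,x')\ge\log\frac{1+s^2}{1+t^2},\qquad\text{while}\qquad d_W(x,x')\le\log\frac{1-t}{1-s}.
\]
Letting $t\uparrow s$ yields $C(\tau)\ge2s(1-s)/(1+s^2)=(1-o(1))\tau$.

\paragraph{Large $\tau$.}
Put $\delta=1/(e^\tau+2)\le1/5$. Define four words by their distributions on the outputs $0,1,2$:
\begin{align*}
K(o)&=(1-2\delta,\ \delta,\ \delta),&
K(v_+)&=\big(\delta,\ \tfrac34(1-\delta),\ \tfrac14(1-\delta)\big),\\
K(v)&=\big(\delta,\ \tfrac12(1-\delta),\ \tfrac12(1-\delta)\big),&
K(v_-)&=\big(\delta,\ \tfrac14(1-\delta),\ \tfrac34(1-\delta)\big).
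\end{align*}
They have diameter $\tau$, and $d(v,v_\pm)=\log2$. Let $m=\lfloor e^{2\tau}\rfloor$. Let $x$ consist of $v_+,v_-$ and $m$ copies of $o$, and let $x'$ consist of $v,v$ and $m$ copies of $o$. Then $d_W(x,x')\le2e^{-2\tau}\log2$. Since $Kg(v)$ is the arithmetic mean of $Kg(v_+)$ and $Kg(v_-)$, we have $\lambda_K(x,x')=0$.

Consider the output bag with one $1$, one $2$ and $m$ zeros, and divide its probabilities by $(1-\delta)^2(1-2\delta)^m$. Outcomes in which every copy of $o$ gives $0$ contribute $5/8$ for $x$ and $1/2$ for $x'$. The other outcomes contribute the same amount for both documents, namely
\[
2y+\frac{m-1}m\,y^2,\qquad\text{where } y=\frac{m\delta^2}{(1-\delta)(1-2\delta)}\le1.
\]
This amount is at most $3$, so $e^{L_K(x,x')}\ge(5/8+3)/(1/2+3)=29/28$. Hence
\[
C(\tau)\ge\frac{\log(29/28)}{2\log2}\,e^{2\tau}>\frac{e^{2\tau}}{40}.
\]
This completes the proof. \qed

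\section{Proofs Omitted from Section~\ref{sec:mech}}

By (\ref{old}) and the triangle inequality, moving one word of $x$ or $x'$ through a distance $a$ changes $L_K(x,x')$ by at most $\epsilon a$. In particular $L_K$ is a measurable function of the documents. For a function $\psi$ on words, write
\[
G(\psi)=\sum_i\Big(\psi(x_i)-\int\psi\,\mathrm d\mu\Big)-\sum_i\Big(\psi(x_i')-\int\psi\,\mathrm d\nu\Big).
\]
The definition of $\lambda_K$ gives $\E\lambda_K(x,x')\ge\lambda_K(\mu,\nu)$ and $n\lambda_K(x,x')\le n\lambda_K(\mu,\nu)+\sup_gG(\phi_g)$. If $\epsilon\diam\mathcal W\le\tau$, then Theorem~\ref{main} implies
\begin{equation}\label{process}
0\le\E L_K(x,x')-n\lambda_K(\mu,\nu)\le\E\sup_gG(\phi_g)+\tau^2e^{2\tau}.
\end{equation}
Multiplying $g$ by a positive constant does not change $G(\phi_g)$.

\subsection{Proof of Theorem~\ref{rate}}

(i) Since each $\phi_g$ is $\epsilon$-Lipschitz,
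\[
|\lambda_K(x,x')-\lambda_K(\mu,\nu)|\le\epsilon d_W(x,\mu)+\epsilon d_W(x',\nu).
\]
The right side tends to $0$ in $L^1$, by the usual convergence in $d_W$ of empirical measures with finite first moment. Apply Theorem~\ref{main}(ii) with the words in the order of sampling. By symmetry,
\[
\E\big|L_K(x,x')/n-\lambda_K(x,x')\big|\le4\epsilon\,\E\frac{d(x_1,x_1')}{m_1}.
\]
Given $(x_1,x_1')$, the number $m_1-1$ is a sum of $n-1$ independent, identically distributed positive terms. So $m_1\to\infty$ almost surely, and dominated convergence finishes the proof.

(ii) Discard outputs of probability zero. Put $\kappa_z=\sup_wK(w)(z)$ and $\xi_z(w)=1-K(w)(z)/\kappa_z$. Then $0\le\xi_z\le\rho$, where $\rho=1-e^{-\tau}$. Scale $g$ so that $\sum_zg(z)\kappa_z=1$. Then
\[
\phi_g=\log\Big(1-\sum_zg(z)\kappa_z\xi_z\Big)=-\sum_{j\ge1}\frac1j\Big(\sum_zg(z)\kappa_z\xi_z\Big)^j.
\]
The $j$th power is a convex combination of the at most $N^j$ products $\xi_{z_1}\cdots\xi_{z_j}$. Therefore
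\[
\sup_gG(\phi_g)\le\sum_{j\ge1}\frac1j\max_{z_1,\dots,z_j}G(-\xi_{z_1}\cdots\xi_{z_j}).
\]
Each $G(-\xi_{z_1}\cdots\xi_{z_j})$ is a sum of $2n$ independent centred variables, each with range of length at most $\rho^j$. By Hoeffding's lemma it is subgaussian with variance proxy $n\rho^{2j}/2$. The expected maximum is thus at most $\rho^j\sqrt{nj\log N}$. Finally,
\[
\sum_{j\ge1}\frac{\rho^j}{\sqrt j}\le\Big(\sum_{j\ge1}\rho^j\Big)^{1/2}\Big(\sum_{j\ge1}\frac{\rho^j}j\Big)^{1/2}=\sqrt{(e^\tau-1)\tau}.
\]
Substituting in (\ref{process}) proves the claim. \qed

\subsection{Proof of Theorem~\ref{laplace}}

Centre the ball at $0$. Post-processing can only shrink the class of functions $\phi_g$, so it suffices to bound $\E\sup_gG(\phi_g)$ for the Laplace mechanism.

For a class $\mathcal F$ of functions on the ball and independent uniform signs $r_i$, let
\[
\mathcal R(\mathcal F)=\sup_{\|w_1\|,\dots,\|w_n\|\le R}\E\sup_{\psi\in\mathcal F}\sum_ir_i\psi(w_i).
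\]
We use two standard facts~\cite[Chapter~26]{SSBD}. Symmetrisation, applied to each document, gives $\E\sup_{\psi\in\mathcal F}G(\psi)\le4\mathcal R(\mathcal F)$. The contraction lemma says that composing the members of $\mathcal F$ with a function that is $c$-Lipschitz on their range multiplies $\mathcal R$ by at most $c$.

Put $f_z(w)=\|z\|-\|w-z\|$, which lies in $[-R,R]$. Scale $g$ so that $Kg(0)=1$. Then $Kg(w)=\int e^{\epsilon f_z(w)}\,\mathrm d\gamma(z)$ for the probability measure $\mathrm d\gamma=g\,\mathrm dK(0)$. The logarithm is $e^{\epsilon R}$-Lipschitz on $[e^{-\epsilon R},\infty)$. Taking mixtures does not increase $\mathcal R$. The function $t\mapsto e^{\epsilon t}$ is $\epsilon e^{\epsilon R}$-Lipschitz on $[-R,R]$. Together these give
\begin{equation}\label{contract}
\E\sup_gG(\phi_g)\le4\epsilon e^{\tau}\,\mathcal R(\{f_z:z\in\mathbb R^k\}).
\end{equation}

Let $Y$ be a standard Gaussian vector in $\mathbb R^k$, so that $\|w\|=\sqrt{\pi/2}\,\E|\langle Y,w\rangle|$. Put $\chi_a=\mathbf 1_{(0,a)}$ for $a\ge0$ and $\chi_a=-\mathbf 1_{(a,0)}$ for $a<0$. For real $a$ and $t$,
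\[
|t|-|a-t|=\int_{\mathbb R}\chi_a(y)\sgn(t-y)\,\mathrm dy.
\]
Applying this with $a=\langle Y,w_i\rangle$ and $t=\langle Y,z\rangle$ gives
\[
\sup_z\sum_ir_if_z(w_i)\le\sqrt{\frac\pi2}\;\E_Y\int_{\mathbb R}\Big|\sum_ir_i\chi_{\langle Y,w_i\rangle}(y)\Big|\,\mathrm dy.
\]
The Gaussian tail bound gives $\Pr[\chi_{\langle Y,w_i\rangle}(y)\ne0]\le\frac12e^{-y^2/(2R^2)}$. By Cauchy--Schwarz over the signs and $Y$,
\[
\mathcal R(\{f_z\})\le\sqrt{\frac\pi2}\int_{\mathbb R}\sqrt{\frac n2}\,e^{-y^2/(4R^2)}\,\mathrm dy=\pi R\sqrt n.
\]
With (\ref{process}) and (\ref{contract}) this proves the bounds on the expectation.

Changing one of the $2n$ independent words changes $L_K$ by at most $\tau$. McDiarmid's inequality bounds the probability of exceeding the mean by $a$ by $\exp(-a^2/(n\tau^2))$. Take $a=t\tau\sqrt n$. \qed

\subsection{Proof of Corollary~\ref{gap}}

The upper bound is Theorem~\ref{laplace}. For the lower bound, centre the ball at $0$. Let $v$ be a unit vector, and let $g$ be the indicator of the unit ball about $tv$. As $t\to\infty$, we have $\phi_g(w)-\phi_g(0)\to\epsilon\langle w,v\rangle$. Optimising over $v$ in the lower bound of Theorem~\ref{main} gives
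\[
L_K(x,x')\ge\epsilon\Big\|\sum_iy_i\Big\|,\qquad\text{where } y_i=x_i-x_i'.
\]
The $y_i$ are independent and symmetric, so we may multiply them by independent uniform signs $r_i$. For fixed $y_i$, the sum $X=\sum_ir_iy_i$ satisfies $\E\|X\|^4\le3(\E\|X\|^2)^2$. By H\"older's inequality and then Cauchy--Schwarz,
\[
\E\|X\|\ge\Big(\frac13\sum_i\|y_i\|^2\Big)^{1/2}\ge\frac1{\sqrt{3n}}\sum_i\|y_i\|.
\]
Jensen's inequality gives $\E\|y_i\|\ge\E\|x_i\|\ge R/2$. Hence $\E L_K(x,x')\ge\tau\sqrt n/(4\sqrt3)\ge\tau\sqrt n/7$.

Finally, the probability that some word of $x'$ lies within distance $a$ of $x_i$ is at most $n(a/R)^k$. Every pairing moves $x_i$ at least as far as its nearest word in $x'$. Therefore
\[
\E\,d_W(x,x')\ge\int_0^{Rn^{-1/k}}\big(1-n(a/R)^k\big)\,\mathrm da=\frac k{k+1}Rn^{-1/k}\ge\frac R2n^{-1/k}.
\]
Multiplying by $n\epsilon$ completes the proof. \qed

\end{document}
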